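# When to Issue the Speed Instruction in Junction Platooning: Two Sharp Thresholds for Large Platoons under Poisson Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the junction platooning model of Xiong, Sha and Jin, a vehicle receives its speed instruction as soon as it enters the coordinating zone. We ask whether the coordinator should wait. A delay reveals the traffic behind the vehicle, but leaves less road for the maneuver. We answer the question for Poisson arrivals, long-run average cost, and a delay common to all vehicles. The results are asymptotic: the platoon size $n$ is large, and the time $P$ between platoons is small compared with the time $t_*$ needed to cross the zone. The answer depends on the limit of $Z=t_*/(nP)$. Up to $1/12$, the best delay is negligible compared with $P$. Between $1/12$ and $1/4$, it is an explicit fraction of $P$. At finite limits above $1/4$, it jumps to order $n^{1/3}P$ and recovers a positive share of the value of knowing all arrivals in advance. This share tends to one as $Z\to\infty$. The proof rests on an explicit asymptotic formula for the value of any preview much shorter than $n^{1/3}P$. A Gaussian convexity argument shows that the formula remains an upper bound for longer previews.

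## 1 Introduction

Platooning saves fuel, but vehicles must adjust their speeds to meet, and these adjustments have a cost. Xiong, Sha and Jin [1] study this trade-off at a highway junction. A detector reports each vehicle at the entrance of a coordinating zone, and the coordinator immediately assigns the speed that the vehicle will hold until the junction. They show that a threshold policy is optimal for the resulting discounted Markov decision process.

In this paper, we treat the timing of the instruction as a decision. Suppose that every vehicle keeps its preferred speed for $\tau$ seconds after the detector and is instructed only then. With no additional equipment, the coordinator now knows the next $\tau$ seconds of arrivals. However, every maneuver must be completed on a shorter road. We determine when the information is worth this price.

Earlier work mostly fixes the available information. Scheduling formulations [2, 3] assume that all trips are known. The junction model [1] and its network extension [4] decide on entry to the zone. For vehicles that stop at a hub, Adler et al. [5] and Johansson et al. [6] derive optimal release rules, and [6] compares its rule numerically with a non-causal one. Lu et al. [7] find the worst ratio, about 1.409, between online and clairvoyant costs for Poisson batching with linear waiting costs. Christou et al. [8] study lookahead for a batch server. To our knowledge, neither the value of a finite preview nor the timing of the instruction has been determined for the junction model.

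Our main result, Theorem 2, locates two transitions in the best delay, at $Z=1/12$ and $Z=1/4$. It assumes Poisson arrivals, the average-cost criterion, $n\to\infty$ and $P/t_*\to0$. It follows from Theorem 1, which gives the value of a preview under the same assumptions. This value keeps growing linearly long after the preview covers a whole platoon, and saturates only on the scale of $n^{1/3}$ platoons.

For long previews, we reduce the problem to steering the phase of a timetable through a random periodic potential. With full information, this is the variational problem behind the randomly forced Burgers equation [9]. The scale $n^{1/3}$ comes from the balance between elasticity and disorder familiar from Larkin [10] and Fukuyama and Lee [11]. Our policies for shorter previews follow the idea of linear-quadratic preview control [12]. Locating the second transition requires more than these ideas provide, namely a bound with the sharp constant at preview lengths where linearization fails. We obtain it from the concavity and rotation invariance of the value function.

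Section 2 sets up the model. Section 3 computes the value of preview, and Section 4 derives the best delay. Section 5 discusses what remains open.

## 2 Modeling and Formulation

### 2.1 Modeling

Vehicles pass the detector at the points $T_1<T_2<\cdots$ of a Poisson process of rate $\lambda$. The *preferred speed* minimizes the time and fuel cost of a lone vehicle, and $t_*$ is the time needed to cross the zone at that speed. A vehicle that has $t$ seconds of driving left and is told to gain $a$ seconds pays the maneuvering cost
$$h_t(a)=t\,\phi(a/t).$$
A negative $a$ means that the vehicle slows down.

**Assumption 1.** The function $\phi:\mathbb R\to[0,\infty]$ is fixed and convex. It is twice continuously differentiable near $0$, with $\phi(0)=0$ and $\phi''(0)>0$.

In [1], crossing a zone of length $D_1$ in time $t$ costs $w_1t+w_2\alpha D_1^3/t^2$. This gives
$$t_*=D_1(2w_2\alpha/w_1)^{1/3},\qquad \phi(z)=\tfrac{w_1}{2}\big[(1-z)^{-2}-1-2z\big]\quad(z<1),$$
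with $\phi=\infty$ for $z\ge1$. Thus Assumption 1 holds with $\phi''(0)=3w_1$.

A vehicle that gains $a_k$ seconds has the *slot* $y_k=T_k-a_k$ and reaches the junction at time $y_k+t_*$. There is no overtaking, so $y_1\le y_2\le\cdots$. Vehicles with the same slot form a platoon, and each follower saves $g>0$. Up to a constant per vehicle, the cost of the vehicles detected by time $L$ is
$$\mathcal C(L)=g\,\#\{y_k:T_k\le L\}+\sum_{T_k\le L}h_t(T_k-y_k).$$

### 2.2 Problem definition

A policy has *preview* $\tau\in[0,\infty]$ if each $y_k$ depends only on the arrivals up to $T_k+\tau$ and on independent randomness. Let $\kappa(t,\tau)$ be the infimum of $\limsup_{L\to\infty}\mathbb E\,\mathcal C(L)/(\lambda L)$ over such policies. By convexity, $h_t$ is nonincreasing in $t$, so $\kappa$ is nonincreasing in both arguments.

The average-cost version of [1] has value $\kappa(t_*,0)$. Delaying all instructions by $\tau<t_*$ saves
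$$\Delta(\tau)=\kappa(t_*,0)-\kappa(t_*-\tau,\tau)$$
per vehicle. Knowing all arrivals in advance saves $\Delta_\infty=\kappa(t_*,0)-\kappa(t_*,\infty)$, which is at least $\Delta(\tau)$.

**Problem 1.** Find $\Delta^*=\sup_{0\le\tau<t_*}\Delta(\tau)$ and the delays that approach it.

Define
$$P=\Big(\frac{12\,g\,t_*}{\lambda\phi''(0)}\Big)^{1/3},\qquad n=\lambda P,\qquad Z=\frac{t_*}{nP}.$$

**Assumption 2.** The parameters $(\lambda,g,t_*)$ vary along a sequence with $n\to\infty$ and $P/t_*\to0$.

For fixed $g$, this holds when $\lambda$ and $t_*$ are bounded away from zero and at least one of them tends to infinity.

To interpret $P$ and $n$, define $\bar\kappa(t)$ by
$$\lambda\int_{\mathbb R}\big(\bar\kappa(t)-h_t(a)\big)_+\,da=g. \tag{1}$$
Write $\bar\kappa=\bar\kappa(t_*)$ and $[a_-,a_+]=\{h_{t_*}\le\bar\kappa\}$. The quadratic approximation of $\phi$ gives $a_\pm\sim\pm P/2$ and $\bar\kappa\sim3g/(2n)$.

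Consider the threshold policy in which a vehicle joins the platoon ahead if it needs to gain at most $a_+$ seconds, and otherwise starts a platoon with $a=a_-$. Its mean platoon size is $1+\lambda(a_+-a_-)\sim n$. By (1), its cost per vehicle is exactly $\bar\kappa$.

## 3 Value of Preview under Poisson Arrivals

In this section, the zone length is held fixed and the preview is free. Write $\{x\}$ for the fractional part of $x$, and put
$$\Phi(x)=6\int_0^x(2\{z\}-1)^2\,dz=2\lfloor x\rfloor+1+(2\{x\}-1)^3 .$$
The function $\Phi(x)-2x$ is periodic with period one.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $\tau=xP$, where $x\ge0$ may vary along the sequence.

1. For every choice of finite $x$,
$$\kappa(t_*,0)-\kappa(t_*,\tau)\le \frac{g}{n^2}\big[\Phi(x)+o(1+x)\big].$$
2. Equality holds if $x=o(n^{1/3})$.
3. The value $\Delta_\infty$ is of exact order $gn^{-5/3}$. If $x/n^{1/3}\to\infty$, then $\kappa(t_*,0)-\kappa(t_*,\tau)\sim\Delta_\infty$.

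The mechanism is as follows. A good schedule is close to a timetable of period $P$, whose phase is arbitrary. Shifting the phase has a one-time cost but affects every later vehicle. Each previewed vehicle therefore helps to choose the shift, even if it belongs to a much later platoon.

We first express the cost in terms of deviations from a timetable. We then treat bounded $x$ directly, and large $x$ through a control problem for the phase.

### 3.1 Deviations from a timetable

Theorem 1 is unchanged when $P$ is replaced by an asymptotically equivalent quantity. In this section we therefore take $P=a_+-a_-$ and $n=\lambda P$. Add $a_-$ to every slot, and measure time in units of $P$ and cost in units of $g$.

Arrivals now have rate $n$, and each platoon costs $1$. A vehicle arriving at time $t$ with slot $y$ costs $\ell(t-y)/n$, where $\ell(z)=n\,h_{t_*}(a_-+Pz)/g$. With $\beta=n\bar\kappa/g\to3/2$, we have
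$$\ell(0)=\ell(1)=\beta,\qquad\int_0^1(\beta-\ell)=1,\qquad \ell(z)\to6(z-\tfrac12)^2\ \text{ in }C^2[-1,2]. \tag{2}$$
Put $p(z)=\ell(\{z\})$ and $\tilde\ell=\min(\ell,3)$. Both are uniformly Lipschitz, and $p'$ denotes the right derivative. Let $N$ count the arrivals, and put $e(dt)=N(dt)-n\,dt$.

We study the nonnegative, nondecreasing function
$$V(x)=\frac{n^2}{g}\big[\bar\kappa-\kappa(t_*,xP)\big].$$
Fix a large integer $m$ and a small $\eta>0$. Estimates hold for all sufficiently large $n$ once the auxiliary parameters are fixed. Constants $c,C$ and those in $O(\cdot)$ are absolute unless they have subscripts.

Let $R=\lceil n^2\rceil$ and $L=mR$, and let $\mathcal C_x^*$ be the infimum of $\mathbb E\,\mathcal C(L)$ with preview $x$. Cutting a policy into windows of length $L$ adds at most one platoon per window. Conversely, policies for single windows can be concatenated. Indeed, projecting the original slots onto their window prevents overtaking and does not increase the cost. Hence
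$$V(x)=\frac nL(\beta L-\mathcal C_x^*)+o(1). \tag{3}$$

Given a policy, let $y(t)$ be the slot of the latest vehicle to arrive by time $t$, with $y(t)=0$ before the first arrival. Divide $[0,L)$ into the maximal *pieces* $[s_i,s_{i+1})$ on which $y$ is constant. From now on, $y_i$ denotes the slot of piece $i$. Set
$$u_i=s_i-y_i,\qquad v_i=s_{i+1}-y_i-1,\qquad \delta_i=y_i-y_{i-1}-1=v_{i-1}-u_i,$$
$$E_i=1+\int_{u_i}^{1+v_i}(\tilde\ell-\beta),\qquad \mathcal E=\sum_iE_i .$$
There is at most one more piece than there are platoons, so
$$\mathcal C(L)\ge\beta L-1+\mathcal E+\frac1n\int_0^L\tilde\ell(t-y(t))\,e(dt). \tag{4}$$
Conversely, a nondecreasing step function $y$ defines a schedule by giving slot $y(T_k)$ to vehicle $k$. If $\ell(t-y(t))\le3$ throughout, its cost is at most the right side of (4) plus one.

Define *blocks* $I_j=((j-1)m,jm]$ for $1\le j\le R$, and enlarged blocks $I_j^+=[(j-2)m,(j+1)m]$. A piece is *regular* if $|u_i|,|v_i|\le\eta$. A block is *regular* if $I_j^+\subset(0,L)$ and every piece meeting $I_j^+$ is regular.

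**Lemma 1.** All $E_i$ are nonnegative, and a regular piece has $E_i=(3+O(\eta))(u_i^2+v_i^2)$. There are at most $4+C\eta^{-2}\mathcal E$ irregular blocks. The number of pairs consisting of an irregular block and a piece meeting it is at most $C_{m,\eta}(1+\mathcal E)$.

*Proof.* By (2), $E_i$ is the integral of $|\tilde\ell-\beta|$ over the symmetric difference of $[u_i,1+v_i]$ and $[0,1]$. Within $\eta$ of $0$ or $1$ we have $|\ell'|=6+O(\eta)$, which gives the first claim.

For an irregular piece of length $d$, the symmetric difference has measure at least $\max(\eta,d-1)$. Moreover,
$$|\tilde\ell(z)-\beta|\ge c\min\big(1,\operatorname{dist}(z,\{0,1\})\big).$$
Thus $E_i\ge c\eta^2(1+d)$. Such a piece meets at most $5+d$ enlarged blocks, and a block meets at most $2m+2$ regular pieces. The two counts follow. ∎

For a function $F$ on an interval $I$, write $\|F\|=\sup|F|+\operatorname{Var}F$, where $\operatorname{Var}$ is total variation. Integration by parts gives the Koksma-type inequality
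$$\Big|\int_IF\,de\Big|\le\|F\|\sup_{J\subset I}|e(J)|, \tag{5}$$
where $J$ ranges over intervals.

For a Poisson process of rate $\nu$ on $I$, let $\omega(\zeta)$ be the largest absolute centered count of a subinterval of length at most $\zeta$. Cover $I$ by intervals of length $\zeta$ and apply Doob's inequality on each. This gives
$$\mathbb E\,\omega(\zeta)^4\le C(1+|I|/\zeta)(\nu^2\zeta^2+\nu\zeta). \tag{6}$$
Write $\omega_j(\zeta)$ for this quantity for the arrivals in $I_j^+\cap(0,\infty)$, and put $\omega_j=\omega_j(3m)$. By the exponential maximal inequality, the event
$$\mathcal A=\{\max_j\omega_j\le n^{2/3}\}$$
fails with probability smaller than any power of $1/n$.

### 3.2 Short previews

**Proposition 1.** For each fixed $x\ge0$, $V(x)\to\Phi(x)$.

We first isolate the effect of each change of slot. Put $\rho(t)=\tilde\ell(t-y(t))-p(t-y(t))$. Telescoping over the changes in $[t-x,t]$ shows that the last term of (4) equals
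$$M+\sum_iB_i+\frac1n\int_0^L\rho\,de, \tag{7}$$
where
$$M=\frac1n\int_0^Lp\big(t-y((t-x)^-)\big)\,e(dt),\qquad B_i=\frac1n\int_{[s_i,s_i+x]\cap(0,L]}\big[p(t-y_i)-p(t-y_{i-1})\big]e(dt).$$
The integrand of $M$ is bounded and predictable, because the preview is $x$. Hence $\mathbb EM=0$.

Define
$$G_x(s)=\frac1n\int_{(s,s+x]}p'(t-s)\,e(dt).$$
For deterministic $s$, (2) gives
$$\mathbb E\,G_x(s)^2=\frac1n\int_0^xp'(z)^2dz=\frac{6\Phi(x)+o(1)}{n}. \tag{8}$$

**Lemma 2.** Let $m\ge x+3$ and $0<\zeta<1/10$. Suppose that $s_i\in I_j$ and $s_i+x\le L$. Suppose also that $s_i$, $y_i$ and $y_{i-1}+1$ are within $\zeta$ of a point $\hat s_i$. Then
$$|B_i+\delta_iG_x(\hat s_i)|\le C_x|\delta_i|\,\Omega_j/n,\qquad \text{where }\ \Omega_j=\omega_j(2\zeta)+\zeta\omega_j .$$
Moreover, $\mathbb E\,\Omega_j^2\le C_m\sqrt\zeta\,n$.

*Proof.* The term $B_i$ is $-\delta_i$ times an average of $n^{-1}\int_{[s_i,s_i+x]}p'(t-z)\,e(dt)$ over points $z$ within $\zeta$ of $\hat s_i$. Compare this integrand with that of $G_x(\hat s_i)$.

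The $\zeta$-neighborhoods of $\hat s_i+\mathbb Z$ and of $\hat s_i+x$ contribute $O(1+x)$ intervals of length at most $2\zeta$, on which the difference has bounded norm. On each remaining interval, the difference is zero or a difference of two $\zeta$-close translates of $\ell'$. By (2), its norm there is $O(\zeta)+o(1)$. Now apply (5). The moment bound follows from (6). ∎

*Proof of Proposition 1.* **Upper bound.** Fix $m\ge x+3$, and choose $\eta$ so that $\zeta=20m\eta<1/10$.

To block $j$ attach the lattice $y((j-2)m)+\mathbb Z$. Let $\Lambda_j$ consist of its $m+2$ points in $((j-1)m-1,jm+1]$. The lattice is known by time $(j-1)m-3$, so (8) holds for each of these points.

In a regular block, each change of slot moves the phase by at most $2\eta$. Every $s_i\in I_j$ therefore satisfies the hypothesis of Lemma 2 for some $\hat s_i\in\Lambda_j$. Different changes have different lattice points.

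On a regular piece, $\rho$ is supported on two intervals of length at most $\eta$, and its norm is $O(|u_i|+|v_i|)$. By (5) and Lemma 2, a regular block contributes $-\sum_{s_i\in I_j}\delta_iG_x(\hat s_i)$ to the last two terms of (7), with error at most
$$C_x\frac{\Omega_j}{n}\sum_{\text{pieces meeting }I_j}(|u_i|+|v_i|).$$
By Young's inequality and Lemma 1, these errors sum to at most $\mathcal E/m+C_m\sum_j\Omega_j^2/n^2$. On $\mathcal A$, (5) and Lemma 1 bound the contribution of all irregular blocks by $C_{m,\eta}n^{-1/3}(1+\mathcal E)$.

Since $\delta_i^2\le2(v_{i-1}^2+u_i^2)$, we have $\mathcal E\ge(\frac32-O(\eta))\sum\delta_i^2$, where the sum is over changes in regular blocks. Completing the square as in $\frac32\delta^2-\delta G\ge-G^2/6$, we obtain on $\mathcal A$
$$\mathcal C(L)\ge\beta L-2+M-\frac{1+O(\eta+1/m)}6\sum_j\sum_{s\in\Lambda_j}G_x(s)^2-\frac{C_m}{n^2}\sum_j\Omega_j^2 .$$
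Off $\mathcal A$, the left side is nonnegative and the right side is at most $C(L+N(0,L]/n)$. That event therefore changes the expected inequality by $o(1)$. From (3) and (8),
$$\limsup V(x)\le\big(1+O(\eta+1/m)\big)\Phi(x)+C_m\sqrt\zeta .$$
Let $\eta\to0$ and then $m\to\infty$.

**Lower bound.** The case $x=0$ follows from $V\ge0$. Otherwise, fix $0<x'<x$ and $m\ge x+3$. We use cycles of $q=m+\lceil x\rceil+2$ pieces.

A cycle starting at time $0$ has $s_0=y_0=0$. For $1\le i\le m$, let $\delta_i$ be $G_{x'}(i)/3$ truncated to $[-n^{-1/4},n^{-1/4}]$. For $m<i\le q$, let $\delta_i=0$. Put
$$y_i=y_{i-1}+1+\delta_i,\qquad s_i=y_i-\delta_i/2 .$$
Since $|s_i-i|\le mn^{-1/4}<x-x'$, this schedule needs preview at most $x$. The next cycle starts at $s_q$. That time is determined by the arrivals before $m+x<s_q$, so the cycles are independent and identically distributed.

We have $v_{i-1}=-u_i=\delta_i/2$, so the sum of the $E_i$ over a cycle is $(\frac32+o(1))\sum\delta_i^2$. Apply (7) to the cycle, and use Lemma 2 with $\hat s_i=i$ and arbitrarily small $\zeta$. The term involving $\rho$ is bounded as above. As $\mathbb E\delta_i^2=O_x(1/n)$, the expected cycle cost minus $\beta\,\mathbb Es_q$ is at most
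$$\sum_{i=1}^m\mathbb E\big[\tfrac32\delta_i^2-\delta_iG_x(i)\big]+o(1/n)=-\frac{m\Phi(x')+o(1)}{n}.$$
For the equality, independent increments allow us to replace $G_x$ by $G_{x'}$. The truncation is negligible because $\mathbb EG_{x'}(i)^4=O_x(n^{-2})$.

The renewal reward theorem gives $\liminf V(x)\ge(m/q)\Phi(x')$. Let $m\to\infty$ and $x'\uparrow x$. ∎

### 3.3 Reduction to phase control

For long previews we record only one phase per block. Let $p_0=p-\int_0^1p$, and define the independent, centered, periodic random functions
$$\xi_j(\theta)=\frac1n\int_{I_j}p_0(t-\theta)\,e(dt).$$
A path $\theta_1,\dots,\theta_R$ is *$r$-admissible* if $\theta_j$ depends only on the arrivals up to time $(j+r-1)m$ and on independent randomness. Set $\theta_j=0$ for $j\le0$, and write
$$\sigma_j=\theta_j-\theta_{j-1},\qquad\mathcal D=\frac1{2m}\sum_{j=1}^R\sigma_j^2 .$$
For $2\le b\le4$, let
$$\Gamma_r(b)=\sup\ \mathbb E\Big[-\sum_{j=1}^R\xi_j(\theta_j)-b\,\mathcal D\Big],$$
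where the supremum is over $r$-admissible paths. By periodicity we may assume $|\sigma_j|\le1/2$.

**Proposition 2.** Let $m=\lceil\eta^{-3}\rceil$ and $r=\lceil x/m\rceil\ge3$, allowing $x=r=\infty$. Then
$$\frac nL\Gamma_{r-2}(3+C\eta)-C_\eta\ \le\ V(x)\ \le\ \frac nL\Gamma_r(3-C\eta)+C_\eta .$$

*Proof.* Both directions use the same estimate. Suppose that all pieces meeting $I_j$ are regular. Let $\epsilon_j$ be the maximum over these pieces of $|u_i|+|v_i|+\operatorname{dist}(y_i-\theta_j,\mathbb Z)$. On $I_j$,
$$\ell(t-y(t))-p(t-\theta_j)=\rho(t)+\big[p(t-y(t))-p(t-\theta_j)\big].$$
Both terms have norm at most $C_m\epsilon_j$. For the second, this holds because $p$ is Lipschitz and $p'$ has bounded variation on each period. By (5),
$$\Big|\frac1n\int_{I_j}\big[\ell(t-y(t))-p(t-\theta_j)\big]e(dt)\Big|\le C_m\epsilon_j\omega_j/n. \tag{9}$$
Replacing $p$ by $p_0$ in all blocks changes the total by a multiple of $e(0,L]$, which has mean zero.

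**From policies to paths.** Choose $\theta_j\equiv y((j-1)m)\pmod 1$ with $|\sigma_j|\le1/2$. This path is $r$-admissible.

A regular block contains at most $m(1+O(\eta))$ changes of slot. Cauchy–Schwarz therefore gives
$$\frac{3\sigma_{j+1}^2}{2m}\le(3+O(\eta))\sum_{s_i\in I_j}(v_{i-1}^2+u_i^2).$$
For an irregular block the left side is at most $3/(8m)$. By Lemma 1 and the choice of $m$,
$$3\mathcal D\le(1+O(\eta))\mathcal E+O(1).$$

Over regular blocks, $\sum\epsilon_j^2\le C_m\mathcal E$. The errors (9) thus sum to at most $\eta\mathcal E+C_\eta\sum\omega_j^2/n^2$. On $\mathcal A$, the corresponding errors in irregular blocks, with $\tilde\ell$ in place of $\ell$, sum to at most $C_\eta n^{-1/3}(1+\mathcal E)$. Substitute these bounds in (4), and treat the complement of $\mathcal A$ as in Proposition 1. Since $\mathbb E\omega_j^2\le C_mn$,
$$\mathbb E\,\mathcal C(L)\ge\beta L-\Gamma_r(3-C\eta)-C_\eta L/n .$$

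**From paths to policies.** Take an $(r-2)$-admissible path with $|\sigma_j|\le1/2$. Interpolate it linearly with $\theta(jm)=\theta_j$, and keep it constant after $L$. Define
$$s_i-\theta(s_i)=i,\qquad \gamma_i=s_{i+1}-s_i-1,\qquad y_i=s_i+\gamma_i/2 .$$
The slots in $I_j$ are determined by $\theta_1,\dots,\theta_{j+1}$, so preview $(r-1)m<x$ suffices.

We have $|\gamma_i|\le1/m$ and $v_i=-u_i=\gamma_i/2$. Hence the slots increase and the pieces are regular. Since $\gamma_i=\int_{s_i}^{s_{i+1}}\theta'$,
$$E_i\le(3+O(\eta))\,\frac12\int_{s_i}^{s_{i+1}}\theta'(t)^2dt .$$
Cutting the last piece at $L$ changes the sum by $O(1)$, so $\mathcal E\le(3+O(\eta))\mathcal D+O(1)$.

Also, $\epsilon_j\le C(|\sigma_{j-1}|+|\sigma_j|+|\sigma_{j+1}|)$. The errors (9) therefore sum to at most $\eta\mathcal D+C_\eta\sum\omega_j^2/n^2$. The converse of (4), together with (3), completes the proof. ∎

### 3.4 A sharp bound for all preview lengths

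**Proposition 3.** For fixed $m$ and $b$, uniformly in finite $r\ge1$,
$$\frac nL\Gamma_r(b)\le\Big(\frac6b+o(1)\Big)rm .$$

Put $W_i=\sum_{j=i}^{\min(i+r-1,R)}\xi_j$. For an $r$-admissible path, $\theta_{j-r}$ is independent of $\xi_j$, so $\mathbb E\xi_j(\theta_{j-r})=0$. Telescoping gives
$$\mathbb E\sum_j\xi_j(\theta_j)=\mathbb E\sum_i\int_{\theta_{i-1}}^{\theta_i}W_i'(z)\,dz. \tag{10}$$

We also need estimates for a sum $W$ of $k$ of the functions $\xi_j$. The arrivals in these blocks, reduced modulo one, form a Poisson process of rate $nkm$ on the circle. Let $\operatorname{osc}_\zeta W'$ be the largest change of $W'$ over a distance at most $\zeta$. Using (2), (5) and (6) as in Lemma 2, we obtain, uniformly in $k$,
$$\begin{aligned}
\mathbb E\,W'(z)^2&=(12+o(1))\,km/n,\\
\mathbb E\big[\|W\|_\infty^4+\|W'\|_\infty^4\big]&\le C(km/n)^2,\\
\mathbb E(\operatorname{osc}_\zeta W')^2&\le C\sqrt\zeta\,km/n .
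\end{aligned} \tag{11}$$

Bounding $W_i'$ by its supremum in (10) would give the right order but the wrong constant. The next two lemmas give the sharp constant for Gaussian potentials.

**Lemma 3.** Let $Y$ be a standard Gaussian vector, $A$ an antisymmetric matrix, and $F$ a concave Lipschitz function. Then
$$\mathbb E\langle AY,\nabla F(Y)\rangle^2\le\mathbb E|A\nabla F(Y)|^2 .$$

*Proof.* By mollification and dominated convergence, we may assume that $F$ is smooth with bounded derivatives. Let $H=-\nabla^2F$, which is positive semidefinite, and put $v=A\nabla F$. Then $\operatorname{div}v=-\operatorname{tr}(AH)=0$. Two integrations by parts give the standard identity [13]
$$\mathbb E\big(\langle Y,v\rangle-\operatorname{div}v\big)^2=\mathbb E|v|^2+\mathbb E\operatorname{tr}\big[(Dv)^2\big].$$
Here $\operatorname{tr}[(Dv)^2]=\operatorname{tr}[(H^{1/2}AH^{1/2})^2]\le0$, because $H^{1/2}AH^{1/2}$ is antisymmetric. ∎

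**Lemma 4.** Let $f(\theta)=e^{\theta A}f(0)$ have period one, with $A$ antisymmetric. Suppose that the data of different blocks are independent, and that the data of block $j$ include a standard Gaussian vector $Y_j$. Let each $\theta_j$ depend only on the data of blocks up to $j+r-1$ and on independent randomness. Then, for every $b>0$,
$$\mathbb E\Big[-\sum_{j=1}^R\langle Y_j,f(\theta_j)\rangle-b\,\mathcal D\Big]\le\frac{Lr}{2b}|f'(0)|^2 .$$

*Proof.* For a periodic Lipschitz function $U$, let
$$Q_tU(z)=\min_\theta\Big[U(\theta)+\frac{(z-\theta)^2}{2t}\Big].$$
We use two classical facts [14, Sections 3.3–3.4; 15]. First, $\partial_tQ_tU=-\frac12(\partial_zQ_tU)^2$ almost everywhere. Second, $\partial_zQ_tU$ is the entropy solution of Burgers' equation with initial value $U'$, so its $L^2$ norm over a period is nonincreasing. Writing $Q=Q_{m/b}$, we get
$$\int_0^1(U-QU)\le\frac m{2b}\int_0^1U'^2. \tag{12}$$

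Define the value functions by $U_{R+1}=0$ and
$$U_j(z)=\langle Y_j,f(z)\rangle+\mathbb E_{Y_{j+r}}\big[QU_{j+1}(z)\big],$$
omitting variables with index above $R$. Then $U_j$ depends only on $\mathbf Y=(Y_j,\dots,Y_{j+r-1})$. When $\theta_j$ is chosen, $Y_{j+r}$ is independent of everything known. Backward induction therefore shows that the expectation in the lemma is at most $-\mathbb E\,QU_1(0)$.

Write $F(\mathbf Y)=U_j(0)$, and let $A$ act on each component of $\mathbf Y$. Induction on the recursion gives three properties.

- The function $F$ is concave, because minima, sums and expectations preserve concavity.
- We have $U_j(z)=F(e^{-zA}\mathbf Y)$, because Gaussian measure is rotation invariant.
- Adding a vector $w$ to $Y_k$ increases $F$ by at most $\max_\theta\langle w,f(\theta)\rangle$.

By the third property, $F$ is Lipschitz and $\nabla_{Y_k}F$ lies in the convex hull of the curve $f$. Since $Af=f'$ has constant length, $|A\nabla_{Y_k}F|\le|f'(0)|$. The first two properties and Lemma 3 now give
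$$\mathbb E\int_0^1U_j'^2=\mathbb E\langle A\mathbf Y,\nabla F(\mathbf Y)\rangle^2\le r|f'(0)|^2 .$$

By rotation invariance, $\mathbb EU_j(z)$ and $\mathbb E\,QU_j(z)$ do not depend on $z$. Also $\mathbb EU_j(0)=\mathbb E\,QU_{j+1}(0)$. Thus (12) yields
$$\mathbb E\,QU_j(0)\ge\mathbb E\,QU_{j+1}(0)-\frac{mr}{2b}|f'(0)|^2 .$$
Summing over $j$ proves the lemma. ∎

*Proof of Proposition 3.* Fix $0<\varepsilon<1$. Convolve each $\xi_j$ with the Fejér kernel of degree $K$. For a sum $W$, this changes $W'$ by at most $\operatorname{osc}_\zeta W'$ plus $2\|W'\|_\infty$ times the mass of the kernel outside $[-\zeta,\zeta]$. By (11), we can choose $\zeta$ and then $K$ so that the change in each $W_i'$ has mean squared supremum at most $\varepsilon^2rm/(4n)$.

The smoothed function is $\langle\hat Y_j,f(\theta)\rangle$. Here $\hat Y_j$ has the $2K$ coordinates
$$\sqrt{\tfrac2{nm}}\int_{I_j}\cos(2\pi kt)\,e(dt),\qquad\sqrt{\tfrac2{nm}}\int_{I_j}\sin(2\pi kt)\,e(dt),\qquad1\le k\le K.$$
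The vector $f(\theta)$ is $\sqrt{m/n}$ times the coefficient vector of the smoothed $p_0(\cdot-\theta)$ in the orthonormal trigonometric basis. It has the form required in Lemma 4, and
$$|f'(0)|^2\le\frac mn\int_0^1p'^2=(12+o(1))\frac mn .$$

The vector $\hat Y_j$ has mean zero and identity covariance, and converges in law to a standard Gaussian vector. We can therefore couple it with a standard Gaussian $Y_j$, independently for different $j$, so that $\mathbb E|\hat Y_j-Y_j|^2\to0$. These coupling errors are independent and centered, so their variances add. Consequently, any sum of at most $r$ remainders $\xi_j-\langle Y_j,f\rangle$ has a derivative with mean squared supremum at most $\varepsilon^2rm/n$.

Identity (10) also holds for the remainders. By Young's inequality, their expected contribution is at most
$$\varepsilon\,\mathbb E\mathcal D+\frac{\varepsilon Lrm}{2n}$$
in absolute value. Apply Lemma 4 with $b-\varepsilon$ to the Gaussian part. This gives
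$$\frac nL\Gamma_r(b)\le\Big(\frac{6+o(1)}{b-\varepsilon}+\frac\varepsilon2\Big)rm .$$
Let $\varepsilon\to0$. ∎

### 3.5 Attainment and saturation

**Proposition 4.** Fix $m$ and $b$.

1. If $r=o(n^{1/3})$, then $\frac nL\Gamma_r(b)\sim6rm/b$.
2. We have $\frac nL\Gamma_\infty(b)\le Cn^{1/3}$.
3. If $r/n^{1/3}\to\infty$, then $\frac nL[\Gamma_\infty(b)-\Gamma_r(b)]=o(n^{1/3})$.

*Proof.* **Part 1.** Put $X_i=W_i'(\theta_{i-r})$ and choose $\sigma_i=-mX_i/b$. This path is $r$-admissible, and $\theta_{i-r}$ is independent of $W_i$. By (10), its expected gain is at least
$$\sum_i\mathbb E\Big[\frac m{2b}X_i^2-\frac mb|X_i|\,O_i\Big],$$
where $O_i$ is the supremum of $|W_i'-X_i|$ between $\theta_{i-1}$ and $\theta_i$. For any $\zeta>0$,
$$O_i\le\operatorname{osc}_\zeta W_i'+2\|W_i'\|_\infty\mathbf 1\Big\{\sum_{k=i-r+1}^i|\sigma_k|>\zeta\Big\}.$$
By Markov's inequality, the indicated event has probability at most $C_mr^{3/2}/(\zeta\sqrt n)$, which tends to zero. Since $\zeta$ is arbitrary, (11) gives $\mathbb EO_i^2=o(rm/n)$ uniformly in $i$.

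For all but $r=o(R)$ indices, $\mathbb EX_i^2\sim12rm/n$. The gain is therefore at least $(6+o(1))Lrm/(bn)$, which matches Proposition 3.

**Part 2.** Let $r_0=\lceil n^{1/3}/m\rceil$. Consider $k\le r_0$ consecutive blocks, numbered $1,\dots,k$, and put $S_i=\sum_{j=i}^k\xi_j$. For every path and every starting phase,
$$\sum_{j=1}^k\xi_j(\theta_j)=S_1(\theta_0)+\sum_{i=1}^k\big[S_i(\theta_i)-S_i(\theta_{i-1})\big].$$
Hence
$$\Big|\sum_{j=1}^k\xi_j(\theta_j)\Big|\le\frac b{2m}\sum_{i=1}^k\sigma_i^2+\Xi,\qquad\Xi=\|S_1\|_\infty+\frac m{2b}\sum_{i=1}^k\|S_i'\|_\infty^2. \tag{13}$$
By (11), $\mathbb E\,\Xi\le Cn^{-1/3}$. Sum over $\lceil R/r_0\rceil$ groups of blocks.

**Part 3.** We may assume $r<R$. Divide the horizon into segments of $r$ blocks. On each segment, choose the best path with a free starting phase. The sum of the expected gains is at least $\Gamma_\infty(b)$.

Replace the first $r_0$ steps of each path by equal steps from the final phase of the preceding segment, reaching the same point modulo one. The total movement cost of these steps is at most $b/(8mr_0)$. By (13), the loss is at most $2\Xi+b/(4mr_0)$. On a final segment shorter than $r_0$, keep the phase constant, which loses at most $2\Xi$.

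The resulting path is $r$-admissible. Its expected loss is at most $Cn^{-1/3}\lceil R/r\rceil=o(Ln^{-2/3})$. ∎

*Proof of Theorem 1.* By Proposition 1, $V(0)\to0$, so it suffices to prove the corresponding statements for $V$. Passing to subsequences, assume that $x$ converges in $[0,\infty]$.

For a finite limit, parts 1 and 2 follow from Proposition 1, the monotonicity of $V$ and the continuity of $\Phi$. If $x\to\infty$, then $rm\sim x$ and $\Phi(x)\sim2x$. Parts 1 and 2 then follow from Propositions 2, 3 and 4(1) on letting $\eta\to0$.

Propositions 2 and 4(2) give $V(\infty)\le Cn^{1/3}$. Suppose that $V(\infty)=o(n^{1/3})$ along a subsequence. Then $x=V(\infty)+n^{1/6}$ would give $V(x)\sim2x$, contradicting $V(x)\le V(\infty)$. This proves the order of $\Delta_\infty$.

Finally, $\Gamma_\infty(b)$ is nonnegative, convex and nonincreasing in $b$. Its values at $3-C\eta$ and $3+C\eta$ therefore differ by $O(\eta)\Gamma_\infty(2)$. If $x/n^{1/3}\to\infty$, Propositions 2 and 4 give
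$$V(\infty)-V(x)\le\big(O(\eta)+o(1)\big)n^{1/3}.$$
Let $\eta\to0$. ∎

**Remark 1.** Letting $\eta\to0$ slowly in the last step produces policies with preview $xP$ and cost $\kappa(t_*,\infty)+o(gn^{-5/3})$. By the construction in Proposition 2, they satisfy $|a_k|\le P$ and form at most $(1+o(1))/n$ platoons per vehicle. Their total cost per vehicle is $(\frac32+o(1))g/n$, so their maneuvering cost is of exact order $g/n$.

## 4 Optimal Timing of the Instruction

We return to the original units and pay for the preview with road length. Call a sequence of delays *best* if $\Delta(\tau)\ge0$ and $\Delta(\tau)\ge\Delta^*-o(gn^{-2})$.

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that $Z\to Z_0\in[0,\infty]$.

1. If $Z_0\le1/12$, then $\Delta^*=o(gn^{-2})$, and best delays are $o(P)$.
2. If $1/12<Z_0<1/4$, put $w=(12Z_0)^{-1/2}$. Then the saving and the best delays satisfy
$$\Delta^*\sim(1-w)^2(1+2w)\frac g{n^2},\qquad\tau\sim\frac{1-w}2\,P .$$
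3. If $1/4<Z_0<\infty$, then $\Delta^*$ is of exact order $gn^{-5/3}$, and best delays are of exact order $n^{1/3}P$. The ratio $\Delta^*/\Delta_\infty$ stays bounded away from $0$ and $1$.
4. If $Z_0=\infty$, then $\Delta^*/\Delta_\infty\to1$.

In a short zone, instructing at the detector is optimal to this accuracy. In a zone of intermediate length, the coordinator should wait to see the front of the next platoon. Past the second threshold, it should wait to see many platoons.

*Proof.* **Price of the lost road.** Let $\Psi(q)=\int(q-\phi)_+$. As $q\downarrow0$, the derivative $\Psi'(q)=|\{\phi\le q\}|$ is asymptotic to a positive multiple of $\sqrt q$. Thus $q\Psi'(q)/\Psi(q)\to3/2$.

Equation (1) reads $\Psi(\bar\kappa(t)/t)=g/(\lambda t^2)$. By Assumption 2, the right side tends to zero uniformly for $t\in[t_*/2,t_*]$. On this range, differentiation gives
$$\frac{d\log\bar\kappa(t)}{d\log t}=1-\frac{2\Psi(q)}{q\Psi'(q)}\bigg|_{q=\bar\kappa(t)/t}=-\frac13+o(1). \tag{14}$$

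If $\tau\ge\varepsilon t_*$ for a fixed $\varepsilon\in(0,1/2)$, monotonicity and the bound on $V(\infty)$ give
$$\kappa(t_*-\tau,\tau)\ge\bar\kappa((1-\varepsilon)t_*)-O(gn^{-5/3})>\bar\kappa(t_*).$$
Hence every sequence with $\Delta(\tau)\ge0$ has $\tau=o(t_*)$.

For $\tau=xP=o(t_*)$, the shortened zone has asymptotically the same $P$ and $n$. Use (14), $\bar\kappa\sim3g/(2n)$, $\tau/t_*=x/(nZ)$ and $V(0)\to0$ to obtain
$$\frac{n^2}g\Delta(\tau)=\tilde V-(1+o(1))\frac x{2Z}+o(1), \tag{15}$$
where $\tilde V=n^2[\bar\kappa(t_*-\tau)-\kappa(t_*-\tau,\tau)]/g$. Section 3, applied to the shortened zone, gives
$$\tilde V\le\min\{\Phi(x)+o(1+x),\ Cn^{1/3}\}. \tag{16}$$
It also gives $\tilde V=\Phi(x)+o(1+x)$ when $x=o(n^{1/3})$.

**Parts 1 and 2.** Let $Z_0<1/4$. Since $\Phi(x)=2x+O(1)$, (15) and (16) show that best delays have bounded $x$. If $Z_0=0$, they also force $x\to0$. Otherwise, the limiting problem is to maximize $\Phi(x)-x/(2Z_0)$ over $x\ge0$.

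We have $\Phi(x)<6x$ for $x>0$. For $Z_0\le1/12$, the unique maximizer is therefore $0$.

For $1/12<Z_0<1/4$, increasing $x$ by one lowers the objective, so it suffices to consider $[0,1]$. There the objective is
$$1+(2x-1)^3-6w^2x .$$
Its only interior local maximum is at $x=(1-w)/2$, with the positive value $(1-w)^2(1+2w)$. The endpoint values are $0$ and $2-6w^2<0$. This proves both parts.

**Part 3.** Put $\mu=2-1/(2Z_0)>0$. Every $x\to\infty$ with $x=o(n^{1/3})$ gives $n^2\Delta(\tau)/g\sim\mu x$. If $n^2\Delta^*/g$ were $o(n^{1/3})$ along a subsequence, we could choose such an $x$ much larger than $1+n^2\Delta^*/g$, a contradiction. Together with (16), this gives the order of $\Delta^*$.

For a best delay, the first bound in (16) forces $x$ to be at least of order $n^{1/3}$. The second bound and (15) force it to be at most of that order.

To compare with $\Delta_\infty$, observe that for $0<|a|\le2P$ and $t\sim t_*$,
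$$\frac{\partial\log h_t(a)}{\partial\log t}=1-\frac{z\phi'(z)}{\phi(z)}\bigg|_{z=a/t}=-1+o(1). \tag{17}$$
Take the policy of Remark 1 for the shortened zone with unlimited preview, and use its slots in the full zone. By (17),
$$\kappa(t_*,\infty)\le\kappa(t_*-\tau,\infty)-c\,\frac{g\tau}{nt_*}+o(gn^{-5/3}).$$
For a best delay, $\tau/t_*$ is of order $n^{-2/3}$. Hence $\Delta_\infty-\Delta^*$ is at least of order $gn^{-5/3}$. Theorem 1(3) now gives the claim about the ratio.

**Part 4.** Take $x=n^{1/3}\sqrt Z$. Then $x/n^{1/3}\to\infty$ and $\tau/t_*=o(n^{-2/3})$. Use the slots of the policy in Remark 1 for the full zone, but issue the instructions with delay $\tau$. By (17), the additional cost per vehicle is $O(g\tau/(nt_*))=o(gn^{-5/3})$. Thus $\Delta(\tau)\sim\Delta_\infty$. ∎

**Remark 2.** For the cost function of [1], $Z^3=w_1^2t_*/(16\lambda g^2)$. The two thresholds are therefore
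$$t_*=\frac{\lambda g^2}{108\,w_1^2}\qquad\text{and}\qquad t_*=\frac{\lambda g^2}{4\,w_1^2}.$$
With the nominal parameters of [1] and 173 vehicles per hour, they correspond to zones of about 0.14 km and 3.7 km, on either side of the 1 km zone used there. That instance has $n\approx3.6$ and $P/t_*\approx1.7$. It is outside the asymptotic regime, so these figures indicate scale only.

## 5 Concluding Remarks

We have studied when a junction coordinator should issue its speed instructions, for Poisson arrivals, large platoons and small relative speed changes. The best common delay changes character at $Z=1/12$ and at $Z=1/4$. The first threshold comes from the initial slope of $\Phi$. The second comes from its mean slope, together with the fact that no long preview beats that slope. As $Z\to\infty$, delaying the instruction recovers asymptotically all the value of advance arrival information.

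Three questions remain open. First, we determine only the order of the saving for $1/4<Z_0<\infty$, and we do not resolve the critical case $Z_0=1/4$. Second, our proofs use independent increments, so the general renewal arrivals of [1] require further work. Third, a coordinator could choose a separate delay for each vehicle or revise an instruction inside the zone, and either option may move the thresholds.
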